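# The Limits of Individual Rationality in Case-Based Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Izquierdo and Gotts proved that case-based reasoners with rare trembles obtain at least their *Maximin* payoffs in the long run. This paper determines how far that guarantee can be raised in the Nash demand game. The pie has $N$ units and failed claims carry an arbitrarily small cost. Players regard all situations as similar, and their trembles are unbiased, equally frequent and vanishingly rare. With three or more players the guarantee cannot be raised at all: everybody simultaneously obtains her *Maximin*, which is nothing, for a proportion of time bounded away from zero uniformly in $N$. With two players it rises, as $N$ grows, to exactly $\kappa\approx0.2178$ of the pie, the threshold of the Stigler–Luckock order book. We show that the probability of falling below this floor has a Gaussian tail, and we obtain its exact asymptotics in the critical range, which has width $N^{-1/2}$.

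## 1 Introduction

This paper is concerned with what can be predicted about players who choose whichever action paid best the last time it was tried. Izquierdo and Gotts (2006) studied this form of case-based reasoning when players occasionally tremble. They proved that every stochastically stable outcome is individually rational, *i.e.* it gives each player at least her *Maximin*. They also gave small games in which stochastic stability differs from Nash equilibrium and from Pareto optimality.

Individual rationality is a weak prediction, and there are two ways in which one might improve it. The first is to exclude more outcomes. The second is to show that many of the remaining outcomes, though stable, take up a negligible proportion of the time.

We examine both possibilities in the demand game of Nash (1953), where every efficient division is a strict equilibrium. Other learning processes make sharp predictions in bargaining. Adaptive play selects approximately a generalised Nash bargaining solution (Young 1993b), and the payoff-based adjustments studied by Nax (2015) lead to nearly equal shares.

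We consider $n$ case-based reasoners who divide a pie of $N$ units. They have memory zero, and their trembles are unbiased and equally frequent. Letting the probability of trembles tend to zero first, we find the following.

- The first kind of improvement is impossible, since every individually rational outcome is stochastically stable. The Nash equilibria together have probability exactly $n/((n-1)N+n)$ (Proposition 1).
- For each $n\ge3$ the second kind is impossible too. Any fixed fraction of the individually rational outcomes has probability bounded away from zero, uniformly in $N$. So does the single outcome where the whole pie is wasted (Proposition 2).
- For $n=2$ the second kind is possible, up to an exact limit. As $N$ grows, each player almost always obtains more than any fixed share below $\kappa\approx0.2178$, and this fails for every share above $\kappa$ (Propositions 3 and 4). We also find the exact shape of the transition (Proposition 5).

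## 2 Case-based reasoning and order books

A case-based bargainer remembers which claims succeeded when she last made them, and she makes the largest of these. When it fails, she falls back on the next largest. Her memory therefore works like one side of an order book.

With two players, read the first player's claim $x$ as a bid at price $x$, and the second player's claim $y$ as an ask at price $1-y$. An experiment then either enters the book or removes the best order on the other side. This is the market of Stigler (1964) and Luckock (2003), except that a player holds only one case per action. The book is thus finite and can fill up, whereas in the market model unmatched orders accumulate for ever.

Luckock derived the distribution of the best bid under an assumption of stationarity. Kelly and Yudovina (2018, Corollary 2.3) proved that, with continuous uniform prices, its limiting density is

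$$(1-\kappa)\Big(\frac1x+\ln\frac{1-x}{x}\Big),\qquad \kappa<x<1-\kappa .$$

The constant $\kappa$ and this density are due to these authors. Swart (2018) characterised positive recurrence in an extension of the model, using a Lyapunov function built from weighted counts of orders. We borrow the idea of weighted counts from him.

Peržina and Swart (2018) remark that the threshold should survive, in a limiting sense, when orders are slowly cancelled. Behaviour very close to such a threshold was determined by Formentin and Swart (2016) for a simpler, one-sided model. The normal hazard rate that appears in our critical range is familiar from Erlang's loss formula (Jagerman 1974). The truncated normal law behind it is familiar from queues with abandonment (Ward and Glynn 2003).

To our knowledge, the connection with case-based reasoning, the disappearance of the threshold with three or more players, and the critical profile of a finite two-sided book are new. The proofs below do not rely on any of the results just cited.

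## 3 The model

There are $n\ge2$ players. Let $h=1/N$. In every time-step each player $i$ makes a claim $x_i\in\{0,h,2h,\dots,1\}$. If the claims sum to at most 1 they *succeed*, and player $i$ obtains $x_i$. Otherwise they *fail*, and she obtains $-\ell x_i$, where $\ell>0$ is arbitrary. Every player's *Maximin* is 0, so the individually rational outcomes are those with $\sum x_i\le1$. The pure Nash equilibria, and also the Pareto optimal outcomes, are those with $\sum x_i=1$.

The cost $\ell$ serves only to break ties. For two players, the same dynamics arise in the usual demand game with $N+2$ units, demands $1,\dots,N+1$ and payoff zero after a failure, because there the smallest demand always succeeds.

Players behave as in Izquierdo and Gotts (2006), with memory $m_i=0$ and with the trembles used in their simulations. Every action is eventually tried, after which aspiration thresholds play no role and the rule is as follows.

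- Each player attaches to each claim the payoff she obtained the last time she made it.
- With probability $1-\varepsilon$ she makes the claim with the highest attached payoff.
- With probability $\varepsilon$, independently of everything else, she makes a uniformly random claim.

Player $i$'s *book* $B_i$ is the set of positive claims that succeeded when she last made them. We call its elements *entries*. The books determine the state of the system. Unless she trembles, player $i$ claims

$$X_i=\max(B_i\cup\{0\}).$$

We write $S=\sum_iX_i$ and call a state *settled* if $S\le1$.

The *long-run probability* of an outcome is the limit of its stationary probability as $\varepsilon\to0$. Following Young (1993a), an outcome is *stochastically stable* if this limit is positive. Limits in $N$ are taken afterwards, with $n$ fixed. Constants in $O(\cdot)$ do not depend on $N$ or on the state, and $t_+=\max(t,0)$.

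## 4 Results and Discussion

### 4.1 Dynamics with rare trembles

Without trembles, a settled state does not change. Suppose that player $i$ alone trembles, to a claim $u>0$. There are two possibilities.

- If $u\le1-S+X_i$, the claim succeeds and $B_i$ becomes $B_i\cup\{u\}$.
- Otherwise it fails. Since $u>X_i$, her own book is unchanged. Every other non-empty book loses its largest entry.

In both cases the new state is settled. A tremble to 0 has no effect.

Define the *book process* as the continuous-time chain on settled states in which each pair $(i,u)$ with $u>0$ is tried at rate $h$. The total rate of trials is $n$, and player $i$ fails at rate $S-X_i$. The process is irreducible: any book can be emptied by another player repeatedly claiming 1, and any settled state can be built from empty books one entry at a time.

From now on $P$ and $E$ refer to the stationary distribution of the book process, and $\mathcal L$ is its generator. We repeatedly use the fact that $E[\mathcal Lf]=0$ for every function $f$ of the state.

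**Proposition 1.** The long-run distribution of outcomes is the distribution of $(X_1,\dots,X_n)$ under $P$. The stochastically stable outcomes are exactly the individually rational ones, and

$$P(S=1)=\frac{n}{(n-1)N+n}.$$

*Proof.* Without trembles, an unsettled state loses an entry at every step, so it settles within $nN$ steps. For $\varepsilon>0$ the empty state is therefore accessible from every state, and the stationary distribution is unique.

A settled state can become unsettled only through two or more simultaneous trembles. Hence the unsettled states have stationary probability $O(\varepsilon^2)$. Between distinct settled states, the transition probability is $\varepsilon N/(N+1)$ times the rate in the book process, plus $O(\varepsilon^2)$. Dividing the balance equations by $\varepsilon$ shows that every limit point of the stationary distributions is stationary for the book process. Irreducibility now gives the first two assertions.

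From any state with $S<1$, each player has exactly one trial that makes $S=1$. From any state with $S=1$, failures occur at total rate $n-1$, and each of them lowers $S$. Thus $nh\,P(S<1)=(n-1)P(S=1)$, which gives the formula. ∎

Two further facts will be used throughout. First, a non-empty book $B_i$ loses its largest entry at rate $\sum_{j\ne i}(S-X_j)=(n-2)S+X_i$. So for any weight function $w$, the weighted count $W=\sum_{u\in B_i}w(u)$ satisfies

$$\mathcal LW=h\sum_{0<u\le1-S+X_i}w(u)\;-\;\big((n-2)S+X_i\big)w(X_i)\mathbf 1_{\{X_i>0\}}\;-\;hW. \tag{1}$$

Here $u$ runs over possible claims. The last term accounts for successful claims that are already in the book.

Second, there are few large entries. Let $H_i$ be the number of entries of $B_i$ above $1/2$ if $n\ge3$, and above $2/3$ if $n=2$. In the first case $H_i$ rises by one at rate at most $1/2+h$ and, when positive, falls by one at rate at least 1. In the second case these bounds are $1/3+h$ and $2/3$. For $N\ge6$, balance gives $P(H_i=k+1)\le\frac34P(H_i=k)$, and so

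$$E H_i=O(1). \tag{2}$$

### 4.2 Long-run behaviour with three or more players

As the grid becomes finer, each player has more modest claims to fall back on. One might expect that she would then almost never run out of them. With three or more players this is false.

**Proposition 2.** For each $n\ge3$ there is $c_n>0$ such that, for every $N$, every individually rational outcome with exactly $k$ positive claims has long-run probability at least $c_nN^{-k}$. In particular, the outcome $(0,\dots,0)$ has long-run probability at least $c_n$.

*Proof.* By irreducibility we may assume that $N$ is large. The proof has three steps. We show that total claims are too high on average for books to grow, that all books are therefore often short, and that short books are often emptied.

*Step 1.* Let $C_i=|B_i|$ and $\bar C=\frac1n\sum_iC_i$. Let $T=1-S$, and let $M$ be the sum of all entries of all books. Applying (1) with $w(u)=u$ and summing over players gives

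$$\mathcal LM=\frac n2-(n-1)S-\Big(\frac n2-1\Big)S^2-\frac12\sum_iX_i^2-hM+O(h). \tag{3}$$

Taking expectations gives $ES\le\frac{n}{2(n-1)}+O(h)$, so $ET\ge\frac14-O(h)$.

Each player raises $S$ to each larger grid value at rate $h$, and the total rate of trials is $n$. Hence

$$\mathcal L(ST)\ge n\int_S^1s(1-s)\,ds-nST-O(h).$$

The integral equals $T/6+ST(2T-1)/6$, which is at least $(T-ST)/6$. Therefore

$$E[ST]\ge\tfrac17ET-O(h)\ge\tfrac1{28}-O(h).$$

Now use $\sum X_i^2\le S^2$ and $M\le\frac n2\bar C+\sum H_i$ in (3). This gives

$$\mathcal LM\ge\frac n2\big(1-(n-1)S-h\bar C\big)+\frac{n-1}2S(n-2-S)-h\sum_iH_i-O(h).$$

Because $n\ge3$, the second term is at least $ST$. Take expectations and use (2). With $\gamma=1/(30n)$ and $N$ large, we obtain

$$E\big[1-(n-1)S-h\bar C\big]\le-2\gamma. \tag{4}$$

*Step 2.* Applying (1) with $w=1$ gives

$$\mathcal LC_i=1-(n-1)S-hC_i+(n-2)S\,\mathbf 1_{\{C_i=0\}}.$$

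Let $C^*=\max_iC_i$ and $\theta=2\gamma/n$, and define

$$U=\frac1\theta\ln\sum_ie^{\theta C_i},\qquad \omega_i=\frac{e^{\theta C_i}}{\sum_je^{\theta C_j}}.$$

The gradient of $U$ is $\omega$. Its second derivative in a direction $\Delta$ is $\theta$ times the variance of the coordinates of $\Delta$ under $\omega$. A trial changes each $C_i$ by at most 1, so

$$\mathcal LU\le\sum_i\omega_i\,\mathcal LC_i+n\theta/2.$$

Longer books have larger weights, so $\sum_i\omega_iC_i\ge\bar C$. An empty book has weight at most $e^{-\theta C^*}$. Consequently

$$\mathcal LU\le1-(n-1)S-h\bar C+n^2e^{-\theta C^*}+\gamma .$$

By (4), $E[e^{-\theta C^*}]\ge\gamma/n^2$. Choose an integer $K$, depending only on $n$, with $e^{-\theta K}\le\gamma/(2n^2)$. Then $P(C^*\le K)\ge\gamma/(2n^2)$.

*Step 3.* Consider the discrete-time chain that performs one uniformly chosen trial per step. It has the same stationary distribution. From any non-empty state, it reduces the total number of entries within two steps with probability at least $1/(18n^2)$:

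- If $S\ge1/3$, the next trial fails with probability $(n-1)S/n\ge2/9$, and a failure removes an entry.
- If $0<S<1/3$, choose three distinct players $i,j,l$ with $X_l>0$. With probability at least $1/(6n)$, player $j$ tries a claim in $(1/3,2/3]$, which succeeds. With probability at least $1/(3n)$, the next trial is a failure by $i$. This removes both the new entry and $X_l$.

So from any state with $C^*\le K$, the empty state is visited within $2nK$ steps with probability at least $(18n^2)^{-nK}$. By stationarity,

$$P(S=0)\ge\frac{\gamma}{2n^2}\cdot\frac{(18n^2)^{-nK}}{2nK+1}.$$

Finally, an individually rational outcome with $k$ positive claims is produced from the empty state by $k$ specified trials. Its probability is therefore at least $P(S=0)(nN)^{-k}$. ∎

There are at least $N^n/n!$ individually rational outcomes. Any prediction that excludes a fraction $\eta$ of them is thus wrong for a proportion at least $c_n\eta/n!$ of the time. Any payoff guarantee above *Maximin* is wrong for a proportion at least $c_n$ of the time. Both bounds hold however fine the grid is.

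### 4.3 Long-run behaviour with two players

Throughout this section $n=2$, and we write $X=X_1$ and $Y=X_2$. These have the same distribution. Let $\kappa\approx0.2178$ be the unique solution in $(0,1/2)$ of

$$(1-\kappa)\ln\frac{1-\kappa}{\kappa}=1,$$

and let $b=1-\kappa$. On $[\kappa,b]$ define

$$v(x)=\kappa b\Big(\frac1x+\ln\frac{1-x}x\Big),\qquad F(x)=b\Big(1+(1-x)\ln\frac x{1-x}\Big).$$

The function $v$ decreases strictly from 1 to 0, and $F$ increases from 0 to 1. Extend both continuously by constants outside $[\kappa,b]$. Then $F$ is Luckock's distribution function. Differentiation gives, for $\kappa<x<b$,

$$(xv(x))'=-v(1-x),\qquad xF'(x)=F(1-x). \tag{5}$$

The results rest on one family of weighted counts. Put $p=1+v$ and $r=1-v$, and for $a\in[0,1]$ let

$$R=\sum_{u\in B_2}r(u),\qquad V_a=\sum_{u\in B_1,\ u>a}p(u)-R .$$

A trial changes $V_a$ by at most 2. Moreover, $X\le a$ implies $V_a\le0$.

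To compute the drift of $V_a$, define

$$\alpha(x)=xp(x)+\int_0^{1-x}r,\qquad \beta(y)=yr(y)+\int_\kappa^{1-y}p,$$

where integrals are signed. We have $\alpha(b)=\beta(b)=b$ and

$$\alpha'(x)=-\beta'(x)=(xv(x))'+v(1-x).$$

This derivative is 0 on $(\kappa,b)$ by (5), and it is 1 outside $[\kappa,b]$. Therefore

$$D:=\beta(Y)-\alpha(X)=(\kappa-X)_++(\kappa-Y)_+-(X-b)_+-(Y-b)_+ .$$

Since $X+Y\le1$, we have $0\le D\le(\kappa-X)_++(\kappa-Y)_+$.

The weights have uniformly bounded variation, so the sums in (1) can be replaced by integrals with error $O(h)$. This yields, uniformly in $a$,

$$\mathcal LV_a=\int_a^\kappa p-hV_a+D+J_a+O(h), \tag{6}$$

where

$$J_a=Xp(X)\mathbf 1_{\{X\le a\}}+\int_{1-Y}^{\max(a,\,1-Y)}p\;\ge0.$$

If $X>a$, then $1-Y>a$ and $J_a=0$. If $X\le a$, the last integral is at most $2(a-X)$. As $p$ is Lipschitz and $p(\kappa)=2$, it follows that

$$J_a=\big(2\kappa+O(|a-\kappa|)\big)\mathbf 1_{\{X\le a\}}+O\big((\kappa-X)_+\big). \tag{7}$$

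We start with the improved guarantee.

**Proposition 3.** For all sufficiently large $N$ and all $\delta\in[0,\kappa]$,

$$P(X\le\kappa-\delta)\le3e^{-N\delta^2/16}.$$

*Proof.* We may assume that $N\delta^2\ge16$, since otherwise the bound exceeds 1. Let $V=V_{\kappa-\delta}$ and $\theta=\delta/16$. For large $N$ the error term in (6) is at most $\delta/2$, so $\mathcal LV\ge\frac32\delta-hV$.

Trials occur at total rate 2 and change $V$ by at most 2. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain

$$\mathcal Le^{-\theta V}\le e^{-\theta V}(-\theta\mathcal LV+8\theta^2)\le\theta e^{-\theta V}(hV-\delta).$$

Hence $E[e^{-\theta V}(\delta-hV)]\le0$. The quantity in brackets is at least $\delta$ when $V\le0$, and it is never below $-(h/\theta)e^{-\theta\delta N}$. Thus

$$P(X\le\kappa-\delta)\le P(V\le0)\le\frac{16}{N\delta^2}e^{-N\delta^2/16}\le e^{-N\delta^2/16}.\qquad∎$$

To show that $\kappa$ is the best possible floor, we need to know that the books are sparse above it. Let $K_a$ be the total number of entries above $a$ in the two books. Let $\eta=N^{-1/4}$, and write $\|Z\|=(EZ^2)^{1/2}$.

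**Lemma 1.** The following bounds hold:

$$\|K_\kappa\|=O(N^{1/2}),\qquad EK_{\kappa+\eta}=O(N^{1/4}),\qquad ER=O(N^{1/4}),$$

$$P(X\le\kappa)=O(N^{-1/2}),\qquad E(\kappa-X)_+=O(N^{-3/4}).$$

*Proof.* By Proposition 3, both $\|(\kappa-X)_+\|$ and $\|D\|$ are $O(N^{-1/2})$.

Let $a\ge\kappa$ and $Z=(V_a)_+$. The inequality $(s+t)_+^2\le s_+^2+2s_+t+t^2$ gives $0\le2E[Z\,\mathcal LV_a]+8$. Since $ZJ_a=0$ and $p\ge1$, equation (6) implies

$$h\|Z\|^2+(a-\kappa)EZ\le4+O(N^{-1/2})\|Z\|.$$

Therefore

$$\|Z\|=O(N^{1/2}),\qquad(a-\kappa)EZ=O(1). \tag{8}$$

Define $V_a'$ and $Z'$ by exchanging the players. Summing over the entries of both books,

$$V_a+V_a'=2\sum_{u>a}v(u)-\sum_{\kappa<u\le a}r(u).$$

We have $v(u)\ge v(2/3)>0$ for $u\le2/3$, and $r(u)=O((u-\kappa)_+)$. It follows that

$$K_a\le H_1+H_2+O\big(Z+Z'+(a-\kappa)K_\kappa\big).$$

The $H_i$ have geometric tails, as shown in deriving (2). So taking $a=\kappa$ and using (8) proves the first bound. Taking $a=\kappa+\eta$ then proves the second. The third follows from $R\le K_{\kappa+\eta}+O(\eta K_\kappa)$.

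Taking expectations in (6) with $a=\kappa$ gives $EJ_\kappa\le hEV_\kappa+O(h)=O(N^{-1/2})$. Together with (7), this proves the fourth bound. The fifth follows from the Cauchy–Schwarz inequality $E(\kappa-X)_+\le\|(\kappa-X)_+\|\,P(X\le\kappa)^{1/2}$. ∎

The next result identifies the distribution of shares. Its second part says that shares are nearly independent of any slowly changing quantity, which we need for the critical range.

**Proposition 4.** We have

$$\sup_x|P(X\le x)-F(x)|=O(N^{-1/2}).$$

Moreover, let $g=O(1)$ be a function of the state that changes by $O(N^{-1/2})$ at each trial. Then, for $i=1,2$,

$$\sup_x\big|E[g\mathbf 1_{\{X_i\le x\}}]-F(x)Eg\big|=O(N^{-1/4}).$$

*Proof.* We treat both statements together. For the first, put $g=1$ and $\rho=N^{-1/2}$. For the second, put $\rho=N^{-1/4}$. Let $G_i(x)=E[g\mathbf 1_{\{X_i\le x\}}]$. We claim that, for $j\ne i$ and $\kappa\le s\le t\le b$,

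$$G_i(t)-G_i(s)=\int_s^t\frac{G_j(1-u)}u\,du+O(\rho). \tag{9}$$

Let $\Lambda$ be the sum of $1/u$ over the entries of $B_i$ in $(s,t]$. Then $\Lambda\le K_s/\kappa$, and (1) gives

$$\mathcal L\Lambda=\int_s^t\frac{\mathbf 1_{\{X_j\le1-u\}}}{u}\,du-\mathbf 1_{\{s<X_i\le t\}}-h\Lambda+O(h).$$

For $g=1$, taking expectations and using Lemma 1 proves (9).

For general $g$ we have $\mathcal L(g\Lambda)=g\mathcal L\Lambda+O(N^{-1/2}(\Lambda+1))$, so Lemma 1 proves (9) when $s\ge\kappa+\eta$. On subintervals of $[\kappa,\kappa+\eta]$, both sides of (9) are $O(\eta)$ by the first statement, whose proof uses only the case $g=1$. Splitting at $\kappa+\eta$ completes the proof of (9).

Now let $d_i(x)=G_i(x)-F(x)Eg$. For $x\le\kappa$, Lemma 1 gives $d_i(x)=O(N^{-1/2})$. The same holds for $x\ge b$, since $X_i>b$ implies $X_j<\kappa$.

For $x\in[\kappa,b]$, put $d(x)=|d_1(x)|+|d_2(1-x)|$. Apply (9) to player 1 on $[\kappa,x]$ and to player 2 on $[1-x,b]$. Subtracting the corresponding exact equations for $F$, which follow from (5), gives

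$$d(x)\le O(\rho)+\frac1\kappa\int_\kappa^xd(u)\,du .$$

By Gronwall's inequality, $d(x)=O(\rho)$ uniformly in $x$. ∎

Since $F(x)>0$ for every $x>\kappa$, the floor cannot be raised. Equation (5) also gives $\int x\,dF=\int_\kappa^bF=b-\int x\,dF$. So each player's mean share tends to $b/2\approx0.391$, and the mean unclaimed part of the pie tends to $\kappa$ itself.

It remains to describe the transition at the floor. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let

$$\sigma^2=2\int_\kappa^bx\big(1+v(x)^2\big)\,dF(x)\approx1.01 .$$

**Proposition 5.** For every fixed real $z$,

$$\lim_{N\to\infty}\sqrt N\;P\Big(X\le\kappa+\frac z{\sqrt N}\Big)=\frac\sigma{2\kappa}\cdot\frac{\varphi(2z/\sigma)}{1-\Phi(2z/\sigma)} .$$

In particular, $P(X\le\kappa)\sim\sigma/(\kappa\sqrt{2\pi N})$, so the rate $N^{-1/2}$ in Proposition 4 is optimal.

*Proof.* Let $a=\kappa+z/\sqrt N$ and $\xi=V_a/\sqrt N$. We first find an equation for the limiting distribution of $\xi$. We then solve it and read off the required probability.

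We have $\xi_+\le2(K_\kappa+|z|\sqrt N+1)/\sqrt N$ and $(-\xi)_+\le R/\sqrt N$. By Lemma 1, $\|\xi_+\|$ is bounded and $E(-\xi)_+\to0$. So the variables $\xi$ are uniformly integrable. It suffices to prove the result along an arbitrary subsequence on which their distributions converge. The limit $\nu$ is a probability measure on $[0,\infty)$ with finite mean.

*Step 1.* Let $\Gamma$ be $h$ times the sum, over all possible trials, of the squared change in $V_a$. Define the Lipschitz functions

$$\psi_1(x)=xp(x)^2+\int_0^{1-x}r^2,\qquad\psi_2(y)=yr(y)^2+\int_\kappa^{\max(\kappa,\,1-y)}p^2 .$$

Counting additions and removals as in (1) gives

$$\Gamma=\psi_1(X)+\psi_2(Y)+O\big(N^{-1/2}+hK_\kappa+\mathbf 1_{\{X\le a\}}\big).$$

The error tends to zero in mean, by Lemma 1 and Proposition 4. Fubini's theorem and (5) give

$$\int\psi_1\,dF=\int\psi_2\,dF=\int x(p^2+r^2)\,dF=\sigma^2.$$

Let $f$ be a smooth function whose second derivative has compact support. Apply Proposition 4 with $g=f''(\xi)$, and integrate by parts against $\psi_1$ and $\psi_2$. This gives

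$$E[f''(\xi)\Gamma]=2\sigma^2E[f''(\xi)]+o(1).$$

By Taylor's theorem and (6),

$$N\mathcal Lf(\xi)=f'(\xi)\big(-2z-\xi+\sqrt N(D+J_a)\big)+\tfrac12f''(\xi)\Gamma+O(N^{-1/2}).$$

Lemma 1 shows that $\sqrt N\,ED\to0$. Taking expectations, we obtain

$$\lim\sqrt N\,E[f'(\xi)J_a]=\int\big((s+2z)f'(s)-\sigma^2f''(s)\big)\,d\nu(s). \tag{10}$$

*Step 2.* We use (10) with three choices of $f$.

First, let $f'$ have compact support in $(0,\infty)$. Since $J_a=0$ whenever $\xi>0$, the left side vanishes. Thus $\sigma^2\nu'+(s+2z)\nu=0$ on $(0,\infty)$ in the sense of distributions. On that interval, $\nu$ therefore has a density proportional to $\exp(-(s+2z)^2/(2\sigma^2))$.

Second, let $f'$ be non-decreasing with values in $[0,1]$. The left side of (10) is non-negative, so

$$\sigma^2f''(0)\,\nu(\{0\})\le\int|s+2z|\,d\nu(s).$$

As $f''(0)$ can be arbitrarily large, $\nu$ has no atom at 0. Hence $\nu$ is the normal distribution with mean $-2z$ and variance $\sigma^2$, conditioned to be positive.

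Third, let $f(s)=s$. Then

$$\lim\sqrt N\,EJ_a=\int(s+2z)\,d\nu(s)=\sigma\,\frac{\varphi(2z/\sigma)}{1-\Phi(2z/\sigma)} .$$

By (7), Lemma 1 and the fact that $P(X\le a)\to0$, we have $EJ_a=2\kappa P(X\le a)+o(N^{-1/2})$. This completes the proof. ∎

## 5 Conclusions

This paper has asked how much more than individual rationality can be guaranteed to case-based bargainers. The set of stochastically stable outcomes adds nothing, since it consists of all feasible divisions. The probabilities of those outcomes depend sharply on the number of players. On a fine grid, two players accumulate enough successful cases to secure about 21.78% of the pie each, and no larger share can be guaranteed. Three or more players keep exhausting their successful cases, and they all receive nothing for a proportion of time that does not vanish as the grid is refined. A general strengthening of the result of Izquierdo and Gotts must therefore leave the *Maximin* bound as it is in these games, even if it is only required to hold almost all of the time.

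These results assume memory zero and equal, unbiased trembles, with $\varepsilon\to0$ before $N\to\infty$. We have not tried to optimise the constants $c_n$. The effect of unequal or biased trembles remains open, as does the case where $\varepsilon$ and $1/N$ tend to zero together.
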